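# A Short Proof of the Central Limit Theorem for Generalized Linear Spectral Statistics of Sample Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Yang and Han established the joint asymptotic normality of the generalized linear spectral statistics (GLSS) $\operatorname{tr}f(S_n)B_n$ under a finite fourth moment, for a general population covariance matrix and for $B_n$ of any rank. We give one short proof for all ranks. It requires no truncation of the data matrix, no martingale central limit theorem and no tightness argument for a resolvent process. Two exact identities lead to a differential equation for the characteristic function, which yields normality, mean and covariance together. The resulting formulas are compact, and they correct three misprints in the original ones.

**Keywords.** Sample covariance matrix, generalized linear spectral statistics, central limit theorem, characteristic function.

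## 1. Introduction

Many procedures in high-dimensional statistics depend on both the eigenvalues and the eigenvectors of the sample covariance matrix
$$S_n=\frac1N\Sigma_n^{1/2}X_nX_n^*\Sigma_n^{1/2},$$
where $X_n$ is an $n\times N$ matrix of i.i.d. standardized entries and $n$ is comparable to $N$. For eigenvalues, the basic central limit theorem (CLT) is that of Bai and Silverstein [2] for $\operatorname{tr}f(S_n)$, extended in [11, 12]. For eigenvectors, quadratic forms in $f(S_n)$ were treated in [1, 12]. Hu, Yang and Han [7] united the two by proving a CLT for the GLSS
$$\operatorname{tr}f(S_n)B_n,$$
where $B_n$ is a deterministic Hermitian matrix of rank $k_n$. The analogous statistic for Wigner matrices is studied in [4, 9].

The standard scheme of proof, from [2], truncates the entries, applies a martingale CLT to the resolvent, proves tightness on a contour, and then expands the mean separately. The proof in [7] also distinguishes $k_n\asymp n$ from $k_n=o(n)$, and truncates in two steps in the second case. Recently Li, Li and Wang [8] found another route for $B_n=g(\Sigma_n)$ and real entries with fourth moment $3$ and $4+\delta$ moments. They differentiate a known joint CLT for log-determinants and take the mean from [7].

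The purpose of this paper is to prove the full theorem of [7] directly. We borrow four ideas.

1. Deriving a differential equation for the characteristic function by removing one row or column is the method of Shcherbina [13] and of Guédon, Lytova, Pajor and Pastur [5]; see also [9, 10]. Our variance bound follows [13] as well.
2. Bounds polynomial in $1/|\Im z|$, and the device of absorbing an error into the spectral parameter, come from Haagerup and Thorbjørnsen [6]. Najim and Yao [11] combined such bounds with the Helffer–Sjöstrand formula for covariance matrices.
3. Stark and Dörnemann [16] obtained the rate of our Lemma A.4, in probability, under four moments. They also exchanged $\Sigma_n$ for $S_n$ between two resolvents.
4. For $B_n=g(\Sigma_n)$, an equivalent form of our kernel $\mathcal K^1$ appears in [8].

No result of these papers is assumed. The simplification has three sources.

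- **One scale for all ranks.** Every estimate is made in the Frobenius norm, so the rank never enters the proof.
- **No truncation.** The fluctuation caused by one column is exactly a bounded factor times one centered quadratic form. The errors are therefore controlled by second moments of such forms and their uniform integrability.
- **One stability argument.** Summing over columns rebuilds $S_n$, which commutes with its resolvents. Products of resolvents then reduce to single resolvents without further self-consistent equations.

Section 2 states the results. Section A contains the auxiliary lemmas and Section B proves the CLT. Section C, which is deterministic, translates it into the formulas of [7].

**Notations.** We usually drop the index $n$. The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm. A subscript $z$ or $w$ gives the spectral parameter, which is $z$ when omitted. For $n\times n$ matrices put
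$$\langle K\rangle=\frac1N\operatorname{tr}\Sigma K,\qquad h(K,L)=\sum_{i=1}^n(\Sigma^{1/2}K\Sigma^{1/2})_{ii}(\Sigma^{1/2}L\Sigma^{1/2})_{ii}.$$

## 2. Limit Theorems for GLSS

### 2.1. Preliminaries on the sample covariance matrix

We use two classical facts from random matrix theory. Let $c_n=n/N$, and let $H_n$ be the empirical spectral distribution of $\Sigma$.

**The Marchenko–Pastur law** [14, 15]. If $c_n\to c$ and $H_n\to H$, the empirical spectral distribution of $S$ converges almost surely to a law $F^{c,H}$. For $z\in\mathbb C^+$, the Stieltjes transform of the probability measure $(1-c)\delta_0+cF^{c,H}$ on $[0,\infty)$ is the unique solution in $\mathbb C^+$ of
$$z=-\frac1m+c\int\frac{\lambda\,dH(\lambda)}{1+\lambda m}.\tag{2.1}$$

**The Bai–Yin theorem** [3, Theorem 5.11]. If the entries have a fixed law with finite fourth moment, then $\lambda_{\max}(XX^*/N)\to(1+\sqrt c)^2$ in probability. If $c<1$, also $\lambda_{\min}(XX^*/N)\to(1-\sqrt c)^2$.

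From now on, $m=m_z$ is the solution of (2.1) for the pair $(c_n,H_n)$, extended to the lower half-plane by conjugation. Set
$$b=-zm,\qquad M=(b\Sigma-zI)^{-1}.$$
Then (2.1) reads
$$1-b=b\langle M\rangle=N^{-1}\operatorname{tr}(I+zM).\tag{2.2}$$
For two spectral parameters set
$$\theta=\theta_{zw}=zw\,\frac{m_z-m_w}{z-w}=\frac{zb_w-wb_z}{z-w},\qquad W=\Sigma M_zM_w,$$
with $\theta_{zz}=b-zb'$. The matrices $\Sigma,M_z,M_w$ commute, and
$$zM_z-wM_w=(z-w)\,\theta W.\tag{2.3}$$

### 2.2. Main results

**Assumption 2.1.** The entries of $X$ are i.i.d., with a law not depending on $n$. They satisfy $\mathbb EX_{11}=0$, $\mathbb E|X_{11}|^2=1$ and $\mathbb E|X_{11}|^4<\infty$, and $c_n\to c\in(0,\infty)$. In the real case $X,\Sigma,B$ are real. In the complex case $\mathbb EX_{11}^2=0$.

**Assumption 2.2.** The matrices $\Sigma\succeq0$ and $B$ are deterministic and Hermitian, and $\sup_n\|\Sigma\|<\infty$. The numbers $k_n>0$ satisfy $\sup_n\|B\|_F^2/k_n<\infty$.

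In [7], $\|B\|$ is bounded, so $k_n=\operatorname{rank}B$ is admissible. Put $\upsilon=1+|\mathbb EX_{11}^2|^2$, $\mu=\mathbb E|X_{11}|^4-|\mathbb EX_{11}^2|^2-2$ and
$$[d_-,d^+]=\Big[\liminf_n\lambda_{\min}(\Sigma)\,\mathbb I_{(0,1)}(c)(1-\sqrt c)^2,\ \limsup_n\|\Sigma\|(1+\sqrt c)^2\Big].$$
Let $f$ be real analytic near this interval. Let $\Gamma$ be a positively oriented contour around the interval, within the domain of $f$, meeting the real axis at two points. The centered GLSS is
$$\Theta_n(f)=\operatorname{tr}f(S)B+\frac1{2\pi i}\oint_\Gamma f(z)\operatorname{tr}(M_zB)\,dz.$$
It may be defined arbitrarily when $S$ has an eigenvalue outside the domain of $f$.

The mean and covariance depend on $B$ through the shifted matrix
$$\mathring B_z=B-\kappa_zI,\qquad \kappa_z=-z\,\theta_{zz}\langle MBM\rangle/b.$$
Define
$$\mathcal E(z)=\frac1N\Big[(\upsilon-1)\,\theta_{zz}\operatorname{tr}(\mathring B\Sigma^2M^3)+\mu b^2h(M\mathring BM,M)\Big],\qquad \omega_n(f)=-\frac1{2\pi i}\oint_\Gamma f\mathcal E\,dz,$$
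and $\mathcal K=\upsilon\mathcal K^1+\mu\mathcal K^2$, where
$$\begin{aligned}
\mathcal K^1(z,w)&=\theta\operatorname{tr}(\mathring B_zW\mathring B_wW)+N\theta^2\langle M_z\mathring B_zW\rangle\langle M_w\mathring B_wW\rangle,\\
\mathcal K^2(z,w)&=b_zb_w\,h(M_z\mathring B_zM_z,\,M_w\mathring B_wM_w).
\end{aligned}$$

**Theorem 2.1** [all ranks]. *Suppose Assumptions 2.1 and 2.2 hold, and let $f_1,\dots,f_r$ be real analytic near $[d_-,d^+]$. With contours $\Gamma_1,\Gamma_2$ like $\Gamma$, put*
$$Z_n=\sqrt{\frac N{k_n}}\big(\Theta_n(f_j)-\omega_n(f_j)\big)_{j\le r},\qquad (\Omega_n)_{jl}=-\frac1{4\pi^2k_n}\oint_{\Gamma_1}\!\oint_{\Gamma_2}f_j(z)f_l(w)\mathcal K(z,w)\,dw\,dz.$$

*(i) The vectors $\sqrt{N/k_n}\,(\Theta_n(f_j))_{j\le r}$ are tight, and $\Omega_n$ is bounded.*

*(ii) For every $t\in\mathbb R^r$, $\ \mathbb Ee^{it^\top Z_n}-e^{-t^\top\Omega_nt/2}\to0$.*

*In particular, if $\mathcal K/k_n$ converges almost everywhere on $\Gamma_1\times\Gamma_2$, then $Z_n\xrightarrow{D}\mathcal N(0,\Omega)$, where $\Omega$ is obtained by taking the limit under the integral sign.*

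Complex-valued test functions are covered by taking real and imaginary parts.

**Proposition 2.2** [the theorems of Hu, Yang and Han]. *Suppose in addition that $\|B\|$ is bounded, $k_n=\operatorname{rank}B$ and $H_n\to H$. Read the formulas of [7] with the corrections in Remark 2.1, and fix distinct nonreal $z_1,z_2$.*

*(i) The centering $\omega_n$ is that of [7], and the kernels $C_n^1,C_n^2$ of [7] satisfy $\mathcal K^j/N=C_n^j+o(k_n/N)$ at $(z_1,z_2)$.*

*(ii) If $k_n/n\to0$, then $\sqrt{N/k_n}\,\omega_n(f)\to0$, and $\mathcal K/k_n$ differs by $o(1)$ from the small-rank kernel of [7].*

Theorems 2.2–2.4 of [7], whose statements presuppose that the kernels converge, follow at once. For the theorem with rank comparable to $n$, apply Theorem 2.1 with $N$ in place of $k_n$.

**Remark 2.1.** Three expressions in [7] need correction. None affects the small-rank theorem.

(a) In the definition of $\zeta_n^1$, the factor $\underline m_n^0(z_2)$ should be squared. Otherwise the two summands scale differently under $(\Sigma,z_1,z_2)\mapsto\sigma(\Sigma,z_1,z_2)$.

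(b) In $C_n^2$ and its rescaled version, the coefficient of $\widetilde V_n^2(z_1,z_2)$ should contain $g_n(z_1)$ in place of $g_n(z_2)$. Otherwise the kernel is not symmetric.

(c) In $\omega_n$, and only there, the factor $(\overline\Sigma_n^{-2}\Sigma_n^2)_{ii}$ inside $\widetilde U_n^1(z,z)$ should be $(\overline\Sigma_n^{-2}\Sigma_n)_{ii}$. The next example shows that this is necessary.

### 2.3. An explicit example

Take $\Sigma=\sigma I$, $B=I$ and $f(x)=x^3$. Expanding $m=-z^{-1}-c_n\sigma z^{-2}+O(z^{-3})$ at infinity gives
$$\omega_n(f)=3\sigma^3c_n(1+c_n)(\upsilon-1+\mu).$$
This is proportional to $\sigma^3$, as $\Theta_n(f)$ itself is. Without correction (c), the centering would contain the extra term $\mu c_n^2(\sigma^4-\sigma^3)$.

## A. Auxiliary Lemmas

Spectral parameters are now nonreal and lie in a fixed bounded set. Let $v$ be the minimum of $1$ and the moduli of their imaginary parts. The letter $C$ denotes a bound $C_0v^{-p_0}$, where $p_0$ is an absolute constant and $C_0$ does not depend on $n,z,w$. We write $O(a)$ for a quantity bounded by $Ca$, and $O_q(a)$ for a random variable with $L^q$ norm at most $Ca$. Statements with $o(1)$ refer to fixed spectral parameters. We often use
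$$|\langle K\rangle|\le CN^{-1/2}\|K\|_F,\qquad|\langle K\rangle|\le CN^{-1}\|K\|_*,\qquad\|KL\|_*\le\|K\|_F\|L\|_F.$$

**Lemma A.1** (deterministic quantities). *The quantities $\|M\|,b,1/b,\theta$ are $O(1)$, and $\|\mathring B\|_F\le C\|B\|_F$. For large $n$, the functions $M,b,1/b,\theta,\mathring B$ extend analytically outside any given neighborhood of $[d_-,d^+]$, and these bounds hold there locally uniformly, with constants independent of $v$. Moreover,*
$$\kappa=-z\langle M\mathring BM\rangle.\tag{A.1}$$

*Proof.* Let $\Im z>0$. Since $m$ is the Stieltjes transform of a probability measure on $[0,\infty)$, we have $\Im b\le0$, $|b|\le|z|/v$ and $|\theta|\le|zw|/v^2$. Hence $\|M\|\le1/v$ and $1/b=1+\langle M\rangle=O(1)$. Also $\kappa=O(N^{-1/2}\|B\|_F)$, which bounds $\|\mathring B\|_F$.

For each eigenvalue $\lambda$ of $\Sigma$, the function $(b\lambda-z)^{-1}$ preserves $\mathbb C^+$ and is asymptotic to $-1/z$ as $z\to i\infty$. It is therefore the Stieltjes transform of a probability measure. By (2.2), the average of these $n$ measures is $F^{c_n,H_n}$. So $M$ is analytic off the support of $F^{c_n,H_n}$, with norm at most the inverse distance to that support. The claims for $b,1/b,\theta,\mathring B$ follow from (2.2) and the definitions.

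To locate the support, apply the two facts of Section 2.1 to the population matrix $\Sigma\otimes I_\ell$ with $\ell N$ samples, and let $\ell\to\infty$. The support lies between $\lambda_{\min}(\Sigma)\mathbb I_{(0,1)}(c_n)(1-\sqrt{c_n})^2$ and $\|\Sigma\|(1+\sqrt{c_n})^2$, as required.

Finally, differentiating (2.2) with the help of (2.3) gives $-b'=\theta_{zz}\langle M^2\rangle$. Thus $\theta_{zz}(1-z\langle M^2\rangle)=b$. Consequently $\kappa(1-z\langle M^2\rangle)=-z\langle MBM\rangle$, which is (A.1). ∎

Let $y_j$ be the $j$th column of $N^{-1/2}\Sigma^{1/2}X$, so that $S=\sum_jy_jy_j^*$. Define
$$G=(S-zI)^{-1},\quad R_j=(S-y_jy_j^*-zI)^{-1},\quad\beta_j=\frac1{1+y_j^*R_jy_j},\quad\varepsilon_j[K]=y_j^*Ky_j-\langle K\rangle.$$
We omit the index when $j=1$, write $\mathbb E_y$ for expectation over $y=y_1$, and put $\bar\beta=1/(1+\langle R\rangle)$. The Sherman–Morrison formula and the definitions give
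$$G=R-\beta Ryy^*R,\qquad Gy=\beta Ry,\qquad y^*G=\beta y^*R,\qquad\beta-\bar\beta=-\beta\bar\beta\,\varepsilon[R].\tag{A.2}$$
The norms of $G$, $R$ and $GSG$ are $O(1)$. Also $|\beta|,|\bar\beta|\le|z|/v$, because $\Im(zR)\succeq0$ when $\Im z>0$. Since $y^*Gy=1-\beta$,
$$\hat b:=\frac1N\sum_j\beta_j=1-\frac1N\operatorname{tr}(I+zG)=b-\frac zN\operatorname{tr}(G-M).\tag{A.3}$$

**Lemma A.2** (quadratic forms). *Let $K,L$ be independent of $y$.*

*(i) We have $\mathbb E_y\varepsilon[K]=0$ and $\mathbb E_y|\varepsilon[K]|^2\le CN^{-2}\|K\|_F^2$. Provided $L^\top=L$ in the real case,*
$$N^2\,\mathbb E_y\,\varepsilon[K]\varepsilon[L]=\upsilon N\,\mathbb E_y\,y^*K\Sigma Ly+\mu h(K,L).$$

*(ii) Suppose $\|K\|_F$ is uniformly bounded. If $\gamma_n$ are uniformly bounded random variables, possibly depending on $y$, that tend to $0$ in probability, then $\|\gamma_nN\varepsilon[K]\|_2\to0$.*

*Proof.* Write $(k_{ij})=\Sigma^{1/2}K\Sigma^{1/2}$, $(l_{ij})=\Sigma^{1/2}L\Sigma^{1/2}$ and $x_i=X_{i1}$. Then
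$$N\varepsilon[K]=\sum_{i\ne j}k_{ij}\bar x_ix_j+\sum_ik_{ii}(|x_i|^2-1).$$
The product of two such sums has mean $\sum k_{ij}l_{ji}+|\mathbb Ex_1^2|^2\sum k_{ij}l_{ij}+\mu\sum k_{ii}l_{ii}$. This gives (i).

For (ii), condition on $K$. Burkholder's inequality gives $\|\sum d_j\|_4^2\le C\sum\|d_j\|_4^2$ for martingale differences. Applying it twice to each of $\sum_{i<j}$ and $\sum_{i>j}$ bounds the off-diagonal sum in $L^4$. Given $\eta>0$, split $|x_i|^2-1$ into a bounded centered variable and a centered variable of $L^2$ norm at most $\eta$. Then $N\varepsilon[K]$ is the sum of a term with $L^4$ norm at most $C_\eta$ and a term with $L^2$ norm at most $C\eta$. Hence $\|\gamma_nN\varepsilon[K]\|_2\le C_\eta\|\gamma_n\|_4+C\eta$. Let $n\to\infty$ and then $\eta\to0$. ∎

In particular, for $K$ independent of $y$,
$$y^*Ky=O_2(N^{-1/2})\ \text{ if }\|K\|_F\le C,\qquad y^*Ky=O_2(N^{-1})\ \text{ if }\|K\|_*\le C.\tag{A.4}$$

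**Lemma A.3** (two exact identities). *For any matrix $A$, random or not, let $L[A]=RAR-\bar\beta\langle RAR\rangle R$. Then $\|L[A]\|_F\le C\|A\|_F$, and*
$$\operatorname{tr}A(R-G)=\beta\,y^*RARy=\bar\beta\langle RAR\rangle+\beta\,\varepsilon[L[A]],\tag{A.5}$$
$$\operatorname{tr}A(S-\hat b\Sigma)G=\sum_j\beta_j\varepsilon_j[R_jA]+\frac1N\operatorname{tr}A\Sigma GSG.\tag{A.6}$$

*Proof.* The norm bound holds because $\|R\|_F\le C\sqrt N$. Identity (A.5) follows from the first and last formulas in (A.2). Again by (A.2),
$$y^*GAy=\beta\varepsilon[RA]+\beta\langle RA\rangle=\beta\varepsilon[RA]+\beta\langle GA\rangle+N^{-1}y^*GA\Sigma Gy.$$
Summing this over the columns gives (A.6). ∎

We use (A.6) together with the identity
$$M(S-b\Sigma)G=M-G,\tag{A.7}$$
which holds for any scalar $b$ such that $M=(b\Sigma-zI)^{-1}$ exists.

**Lemma A.4** (one resolvent). *For deterministic $A$, each of*
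$$\operatorname{tr}A(G-M),\qquad\operatorname{tr}A(R-M),\qquad\operatorname{tr}A(G_wSG_z-\theta W)$$
*is $O_2(N^{-1/2}\|A\|_F)$. Moreover, $\hat b-b$ and $\bar\beta-b$ are $O_2(N^{-1})$, and $\beta-b=O_2(N^{-1/2})$.*

*Proof.* Assume $\|A\|_F=1$ and $\Im z>0$. The Efron–Stein inequality states that $\operatorname{Var}Z\le\sum_j\mathbb E|Z-Z_j|^2$ whenever $Z_j$ does not involve $y_j$. With (A.5) it gives
$$\operatorname{Var}(\operatorname{tr}AG)\le N\,\mathbb E|\beta\varepsilon[L[A]]|^2\le C/N.$$
By (A.3), it follows that $\operatorname{Var}\hat b\le C/N^2$.

For the mean, put $\tilde b=\mathbb E\hat b$, $\tilde m=-\tilde b/z$ and $\tilde M=(\tilde b\Sigma-zI)^{-1}$. By (A.3), $\tilde m$ is the Stieltjes transform of the expected spectral distribution of $X^*\Sigma X/N$. This is a law on $[0,\infty)$ with mean $\langle I\rangle$. Hence $\|\tilde M\|\le1/v$, and Jensen's inequality gives $\Im\tilde m\ge v(|z|+\langle I\rangle)^{-2}$.

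Take expectations in (A.6). We have
$$N\,\mathbb E\beta\varepsilon[RA]=-N\,\mathbb E\beta\bar\beta\,\varepsilon[R]\varepsilon[RA]=O(N^{-1/2}),$$
and the variance bounds allow us to replace $\hat b$ by $\tilde b$. So $\mathbb E\operatorname{tr}A(S-\tilde b\Sigma)G=O(N^{-1/2})$. Replacing $A$ by $A\tilde M$ and using (A.7), we obtain
$$\operatorname{tr}A(\mathbb EG-\tilde M)=O(N^{-1/2}).\tag{A.8}$$
For $A=I/\sqrt n$, this and (A.3) give $1-\tilde b=\tilde b\langle\tilde M\rangle+O(N^{-1})$. Dividing by $\tilde m$, we find
$$\tilde z:=-1/\tilde m+\langle(I+\tilde m\Sigma)^{-1}\rangle=z+O(N^{-1}).$$
If $|\tilde z-z|\le v/2$, uniqueness in (2.1) gives $\tilde m=m_{\tilde z}$, so $|\tilde m-m|\le2v^{-2}|\tilde z-z|$. Otherwise $|\tilde m-m|\le2/v\le4v^{-2}|\tilde z-z|$. In both cases $\|\tilde M-M\|\le C/N$. So (A.8) holds with $M$ in place of $\tilde M$, which proves the first estimate.

The second estimate follows from (A.5). For the third, $G_wSG_z-\theta W$ is the divided difference of $\zeta\mapsto\zeta(G_\zeta-M_\zeta)$ at $z$ and $w$. Use the first estimate directly if $|z-w|\ge v/4$. Otherwise use it in Cauchy's formula on the circle $|\zeta-z|=v/2$. The scalar estimates follow from (A.3), from $\bar\beta-b=-\bar\beta b\langle R-M\rangle$, and from (A.2). ∎

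## B. Proof of Theorem 2.1

By linearity we may take $r=1$. Replacing $B$ by $B/\sqrt{k_n}$, we may assume that $k_n=1$ and that $\|B\|_F$ is bounded. Lemma A.1 then shows that $\sqrt N\mathcal E$ and $\mathcal K$ are $O(1)$, and that they are uniformly bounded on the contours.

### B.1. Reduction to nonreal spectral parameters

Choose real smooth cutoffs $\chi_1$, equal to $1$ near $[d_-,d^+]$, and $\chi_2$, even and equal to $1$ near $0$. Take their supports so small that $f$ is analytic near $\operatorname{supp}\chi_1+i\operatorname{supp}\chi_2$. As in the Helffer–Sjöstrand formula, set
$$\chi(\lambda+i\eta)=\chi_2(\eta)\sum_{k=0}^p\chi_1^{(k)}(\lambda)\frac{(i\eta)^k}{k!},\qquad\phi=\frac1\pi f\,\bar\partial\chi.$$
Then $\phi$ has compact support, $\phi(\bar z)=\overline{\phi(z)}$, and $|\phi(z)|\le C_0|\Im z|^p$. Fix $p$ larger than the finitely many exponents $p_0$ in the proof. Every bound $C$ is then integrable against $|\phi|$, and this justifies each use of dominated convergence below.

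Deform $\Gamma$ into the rectangle where $\chi=1$. For $F$ analytic on and outside $\Gamma$, Green's formula gives
$$\int_{\mathbb C}\phi F\,d^2z=-\frac1{2\pi i}\oint_\Gamma fF\,dz.\tag{B.1}$$
Define the real random variable
$$Y=\int\phi(z)\xi(z)\,d^2z,\qquad\xi(z)=\sqrt N\operatorname{tr}B(G_z-M_z).$$
By the Bai–Yin theorem and Lemma A.1, $Y=\sqrt N\Theta_n(f)$ with probability tending to one. By Lemma A.4, $\|Y\|_2$ is bounded. This proves part (i).

Fix $t\in\mathbb R$ and put $\Phi=e^{itY}$. For scalars, write $U\simeq U'$ if $\mathbb E[\Phi(U-U')]\to0$. For matrices, write $K\simeq K'$ if $\operatorname{tr}DK\simeq\operatorname{tr}DK'$ for every deterministic sequence $D$ of bounded Frobenius norm. We shall prove that, for each nonreal $z$,
$$\xi(z)\simeq\sqrt N\mathcal E(z)+it\int\phi(w)\mathcal K(z,w)\,d^2w.\tag{B.2}$$

This implies part (ii). Indeed, let $\psi(t)=\mathbb E\Phi$. Integrating (B.2) against $\phi$ and using (B.1) gives
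$$\psi'(t)=\big(i\sqrt N\omega_n(f)-t\Omega_n\big)\psi(t)+e_n(t),$$
where $e_n(t)\to0$ for each $t$ and $|e_n(t)|\le C_0(1+|t|)$. The coefficients are bounded and $\psi(0)=1$. Therefore $\psi(t)=\exp\big(it\sqrt N\omega_n(f)-t^2\Omega_n/2\big)+o(1)$. The last sentence of the theorem follows by bounded convergence.

To prove (B.2) we need two properties of $\Phi$. First, it is symmetric in the columns. Inside $\mathbb E[\Phi\,\cdot\,]$, a sum over columns may thus be exchanged for $N$ times its first term. Second, let $L_w$ denote $L[B]$ at the parameter $w$. By (A.5),
$$Y=Y_1+\delta,\qquad\delta=-\sqrt N\int\phi(w)\beta_w\varepsilon[L_w]\,d^2w=O_2(N^{-1/2}),\tag{B.3}$$
where $Y_1$ does not involve $y$. Both terms are real, by conjugation symmetry. So $\Phi_1=e^{itY_1}$ is independent of $y$, and $\Phi-\Phi_1=O_2(N^{-1/2})$.

### B.2. Products of resolvents

**Lemma B.1.** *For deterministic $A$ of bounded Frobenius norm,*
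$$G_wAG_z\simeq M_wAM_z+\theta\langle M_wAM_z\rangle W.\tag{B.4}$$
*Furthermore,*
$$L_w\simeq M_w\mathring B_wM_w,\tag{B.5}$$
*and for $z\ne w$,*
$$G_wBG_wSG_z\simeq\theta M_w\mathring B_wW+\theta^2\langle M_w\mathring B_wW\rangle W.\tag{B.6}$$

*Proof.* Let $D$ be a test matrix and put $A'=AM_z$. Apply (A.6) at $z$ to the random matrix $DG_wA'$, whose trace norm is bounded. The last term of (A.6) is $O(N^{-1})$, and replacing $\hat b$ by $b$ costs $O_2(N^{-1})$. By (A.7),
$$\operatorname{tr}DG_wA(M_z-G_z)\simeq N\beta_z\varepsilon[R_zDG_wA'].$$
Expanding $G_w$ by (A.2), the right side equals
$$N\beta_z\varepsilon[R_zDR_wA']-N(y^*G_zDG_wy)(y^*R_wA'y)+\beta_z\beta_w\,y^*R_wA'\Sigma R_zDR_wy.$$
The first term is $\simeq0$. Indeed, $N\varepsilon[R_zDR_wA']$ is $O_2(1)$ and has conditional mean zero, while $\Phi\beta_z=\Phi_1b_z+O_2(N^{-1/2})$. The third term is $O_2(N^{-1})$ by (A.4).

In the second term, $y^*G_zDG_wy=O_2(N^{-1/2})$ by (A.2) and (A.4), and $y^*R_wA'y=\langle M_wA'\rangle+O_2(N^{-1})$. By symmetry and Lemma A.4,
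$$\operatorname{tr}DG_wA(G_z-M_z)\simeq\langle M_wA'\rangle\operatorname{tr}DG_wSG_z\simeq\theta\langle M_wA'\rangle\operatorname{tr}DW.$$
Since $G_wAM_z\simeq M_wAM_z$, this proves (B.4).

In this paragraph every parameter is $w$. From (B.4), the definition of $\kappa$ and $b\Sigma M^2=M+wM^2$, we get
$$GBG\simeq\Pi:=M\mathring BM-(\kappa/w)M.\tag{B.7}$$
The same holds for $RBR$. Indeed, $\|(G-R)B\|_F\le C\|Ry\|\,\|BR^*y\|=O_1(N^{-1/2})$, and likewise for $B(G-R)$. By Lemma A.4,
$$\operatorname{tr}DL_w=\operatorname{tr}D'RBR+O_2(N^{-1}),\qquad D'=D-N^{-1}b\,(\operatorname{tr}DM)\,\Sigma,$$
and $\|D'\|_F$ is bounded. Hence $L_w\simeq\Pi-b\langle\Pi\rangle M$. By (A.1) and (2.2), $b\langle\Pi\rangle=-\kappa/w$. This gives (B.5).

Finally, the resolvent identity gives
$$(z-w)G_wBG_wSG_z=zG_w\mathring B_wG_z+\kappa_w(G_wSG_z-G_w)-wG_wBG_w.$$
Apply (B.4), Lemma A.4 and (B.7) to the three terms. The multiples of $\kappa_wM_w$ cancel. Substituting (A.1) for the remaining $\kappa_w$ leaves
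$$M_w\mathring B_w(zM_z-wM_w)+\theta\langle M_w\mathring B_w(zM_z-wM_w)\rangle W.$$
Now (2.3) gives (B.6). ∎

### B.3. Proof of (B.2)

**Step 1: choice of the test matrix.** Take $A=-\mathring B_zM_z$. By (A.7) and (A.3),
$$\operatorname{tr}A(S-\hat b\Sigma)G=\operatorname{tr}\mathring B(G-M)+z\langle GA\rangle\operatorname{tr}(G-M).$$
By Lemma A.4 and (A.1), $z\langle GA\rangle=\kappa+O_2(N^{-3/2})$ and $\operatorname{tr}(G-M)=O_2(1)$. So the right side is $\operatorname{tr}B(G-M)+O_1(N^{-3/2})$. This cancellation is the purpose of the shift $\kappa$. Now (A.6) yields
$$\xi(z)\simeq N^{3/2}\beta\varepsilon[RA]+N^{-1/2}\operatorname{tr}A\Sigma GSG.\tag{B.8}$$

**Step 2: linearization in one column.** Since $\mathbb E_y\varepsilon[RA]=0$, in $\mathbb E[\Phi\beta\varepsilon[RA]]$ we may replace $\Phi\beta$ by
$$\Phi\beta-\Phi_1\bar\beta=\Phi_1\big[\beta(e^{it\delta}-1)-\beta\bar\beta\,\varepsilon[R]\big].$$
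Next replace $\beta(e^{it\delta}-1)$ by $itb\delta$, and $\beta\bar\beta$ by $b^2$. Then replace $\beta_w$ by $b_w$ in the formula (B.3) for $\delta$.

After multiplication by $N^{3/2}$, each of the three errors has the form $\mathbb E\big[\gamma_n\,N\varepsilon[RA]\,Z\big]$, the last one under the integral in $w$. Here $\gamma_n$ is bounded and tends to $0$ in probability. The variable $Z$ is $\sqrt N\delta$, $\sqrt N\varepsilon[R]$ or $N\varepsilon[L_w]$, so it is bounded in $L^2$. All three errors vanish, by Cauchy–Schwarz, Lemma A.2(ii) and dominated convergence. Thus
$$N^{3/2}\,\mathbb E\big[\Phi\beta\varepsilon[RA]\big]=-J(z,N^{-1/2}R_z)-it\int\phi(w)J(w,L_w)\,d^2w+o(1),\tag{B.9}$$
where
$$J(w,L)=N^2b_zb_w\,\mathbb E\big[\Phi_1\,\varepsilon[R_zA]\,\varepsilon[L]\big].$$
For both choices of $L$ we have $\|L\|_F\le C$, and hence $J=O(1)$.

**Step 3: summing the columns again.** Both choices of $L$ are symmetric in the real case. By Lemma A.2(i),
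$$J(w,L)=b_zb_w\,\mathbb E\,\Phi_1\big[\upsilon N\,y^*R_zA\Sigma Ly+\mu h(R_zA,L)\big].$$
By (A.4), $Ny^*R_zA\Sigma Ly=O_2(1)$. In that term we may therefore replace $b_zb_w\Phi_1$ by $\beta_z\beta_w\Phi$.

Put $\widehat L=N^{-1/2}G_z$ if $L=N^{-1/2}R_z$, and $\widehat L=G_wBG_w$ if $L=L_w$. In the first case $w=z$ and $\beta_wLy=\widehat Ly$. In the second, (A.2) and (A.5) give
$$\beta_wL_wy=\widehat Ly+\beta_w^2\,\varepsilon[L_w]\,R_wy.$$
The extra summand is negligible, because $N\varepsilon[L_w]\,y^*R_zA\Sigma R_wy=O_1(N^{-1/2})$. In both cases, therefore,
$$N\beta_z\beta_w\,y^*R_zA\Sigma Ly\simeq N\,y^*G_zA\Sigma\widehat Ly\simeq\operatorname{tr}A\Sigma\widehat LSG_z.$$

For the term with $h$, apply Lemma A.4 to one diagonal entry at a time. With $e_i$ the coordinate vectors,
$$\sum_i\mathbb E\big|(\Sigma^{1/2}(R-M)A\Sigma^{1/2})_{ii}\big|^2\le\frac CN\sum_i\|A\Sigma^{1/2}e_i\|^2\le\frac CN.$$
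So $h(R_zA,L)=h(M_zA,L)+O_2(N^{-1/2})$, and
$$J(w,L)=\mathbb E\,\Phi\big[\upsilon\operatorname{tr}A\Sigma\widehat LSG_z+\mu b_zb_wh(M_zA,L)\big]+o(1).$$

Here $h(M_zA,L)=\operatorname{tr}DL$ for a deterministic $D$ of bounded Frobenius norm. Recall that $A=-\mathring B_zM_z$. For $L=L_w$ and $w\ne z$, relations (B.5) and (B.6) give
$$J(w,L_w)=-\mathcal K(z,w)\,\mathbb E\Phi+o(1).$$
For $L=N^{-1/2}R_z$, Lemma A.4 gives
$$N^{-1/2}\,\mathbb E[\Phi\operatorname{tr}A\Sigma GSG]-J(z,N^{-1/2}R_z)=\sqrt N\mathcal E(z)\,\mathbb E\Phi+o(1).$$
Inserting these into (B.8) and (B.9), with dominated convergence in $w$, proves (B.2). The proof of Theorem 2.1 is complete. ∎

## C. Proof of Proposition 2.2

Write $T=(I+m\Sigma)^{-1}=-zM$, which is $\overline\Sigma_n^{-1}$ in [7]. A subscript $i$ means evaluation at $z_i$. Put $\Lambda=\Sigma T_1T_2$, $s=\langle\Lambda\rangle$ and $\rho=(m_1-m_2)/(z_1-z_2)$. The quantities of [7], taken at $z$ or at $(z_1,z_2)$, are
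$$P=\langle TBT\rangle,\qquad Q=\langle\Sigma T^3B\rangle,\qquad g=\frac P{z^2(1-m^2\langle\Sigma T^2\rangle)},\qquad a=m_1m_2s,$$
$$V^3=\frac{\operatorname{tr}(\Lambda B)^2}{Nz_1^2z_2^2},\quad V^2=\frac{\langle\Lambda^2B\rangle}{z_1^2z_2^2},\quad U^2=\frac{\langle\Lambda^2\Sigma\rangle}{z_1^2z_2^2},\quad\zeta_{12}=\frac{\langle T_2\Lambda(B+z_2^2m_2^2g_2\Sigma)\rangle}{z_1z_2^2}.$$
Here $\zeta_{12}$ is $\zeta_n^1(z_1,z_2)$ with correction (a). Differentiating (2.1), and subtracting it at two points, gives
$$m'=\frac{m^2}{1-m^2\langle\Sigma T^2\rangle},\qquad\kappa=\frac{m'P}m=z^2mg,\qquad1+\rho s=\frac\rho{m_1m_2}.$$

**The mean.** Substitution gives
$$\mathcal E=(\upsilon-1)\frac{m'}z\big(\kappa\langle\Sigma T^3\rangle-Q\big)+\frac{\mu m^2}{Nz}\big(\kappa h(T,T^2)-h(T,TBT)\big).$$
This is the integrand of the centering in [7], with correction (c).

**The first kernel.** Let $\hat B_i=B+\kappa_im_i\Sigma$ and $u_i=\langle T_i\Lambda\hat B_i\rangle$. Since $\mathring B_i=\hat B_i-\kappa_iT_i^{-1}$,
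$$\frac{z_1z_2}N\mathcal K^1=\frac\rho N\operatorname{tr}(\hat B_1\Lambda\hat B_2\Lambda)+\rho(\kappa_1\kappa_2s-\kappa_1u_2-\kappa_2u_1)+\rho^2(u_1-\kappa_1s)(u_2-\kappa_2s).$$
Use the formula for $1+\rho s$, together with $u_2=z_1z_2^2\zeta_{12}$ and $u_1=z_2z_1^2\zeta_{21}$. This gives
$$\begin{aligned}
\frac{\mathcal K^1}N={}&\rho z_1z_2\Big(V^3+(z_1^2m_1^2g_1+z_2^2m_2^2g_2)V^2+z_1^2z_2^2m_1^2m_2^2g_1g_2U^2\Big)\\
&+\frac{\rho^2z_1z_2}{m_1m_2}\Big(z_1z_2m_1m_2\zeta_{12}\zeta_{21}-z_1m_1g_1\zeta_{12}-z_2m_2g_2\zeta_{21}+g_1g_2a\Big),
\end{aligned}$$
which is the expression $C_n^1$.

**The second kernel.** Put $E^B=TBT/z^2$, $E^\Sigma=\Sigma T^2/z^2$ and $E^0=T/z$. Since $T^2=T-m\Sigma T^2$,
$$M\mathring BM=E^B+z^2m^2g\,E^\Sigma-zmg\,E^0.$$
The quantities $\widetilde V^3,\widetilde V^2,\widetilde V^1,\widetilde U^2,\widetilde U^1$ and $\tilde a/(z_1z_2m_1m_2)$ of [7] are the values of $h/N$ at
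$$(E_1^B,E_2^B),\quad(E_1^\Sigma,E_2^B),\quad(E_1^0,E_2^B),\quad(E_1^\Sigma,E_2^\Sigma),\quad(E_1^0,E_2^\Sigma),\quad(E_1^0,E_2^0),$$
respectively. Expanding $\mathcal K^2/N$ by bilinearity gives the nine terms of $C_n^2$, with correction (b).

**Passage to the limit.** In the scalar coefficients, [7] uses the solution $\underline m$ of (2.1) for $(c,H)$ in place of $m$. The measures defining $m$ have uniformly bounded supports. So every limit point of $m_z$, for $z\in\mathbb C^+$, lies in $\mathbb C^+$ and solves the limiting equation. Hence $m\to\underline m$.

Since $\|B\|_*\le Ck_n$, each term above is $O(k_n/N)$, and the substitution costs $o(k_n/N)$. This proves (i). The kernels in the unified theorem of [7] are $NC_n^j/k_n$ with the coefficient $k_n/N$ replaced by its limit, which changes them by $o(1)$.

**Small rank.** On the contours, $\kappa$, $\mathcal E$ and $\langle M\mathring BW\rangle$ are $O(k_n/N)$. If $k_n/n\to0$, it follows that $\sqrt{N/k_n}\,\omega_n(f)\to0$ and $\|\mathring B-B\|_F=o(\sqrt{k_n})$. Also, the second term of $\mathcal K^1$ is $o(k_n)$. Therefore
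$$\frac{\mathcal K}{k_n}=\frac{\upsilon\rho\operatorname{tr}(B\Lambda)^2+\mu m_1m_2\,h(T_1BT_1,T_2BT_2)}{k_nz_1z_2}+o(1).$$
After $\rho$ is replaced by its limit, this is the small-rank kernel of [7]. This proves (ii). ∎
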